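\documentclass[a4paper,12pt]{article}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\post}{\Pi_n^{(\eta)}}

\title{Gibbs posterior concentration at risk minimizers: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gibbs posterior quantifies uncertainty about a risk minimizer without a statistical model. Martin and Syring showed that it concentrates at the rate that classical M-estimation theory gives for the empirical risk minimizer. Their proof bounds the posterior's numerator by a decomposition into shells and its denominator by a separate second-moment argument. We replace both steps by one application of Markov's inequality to a single random variable. The proof is self-contained and loses no logarithmic factor. The original argument uses some hypotheses that are missing from the printed statement. We prove the theorem under those hypotheses, determine what holds without them, and show by counterexamples that they cannot be omitted in general.
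\end{abstract}

\section{Introduction}
\label{S:intro}

Quantiles, regression functions, and classifiers can all be described as minimizers of an expected loss. The Gibbs posterior turns such a description into probabilistic inference by weighting a prior according to the empirical risk \citep[e.g.,][]{jiang,bissiri}. With no model behind it, this distribution has to be judged by its sampling behavior. A first question is whether it approaches the true risk minimizer as quickly as the empirical risk minimizer does.

The main theorem proved in \citet{ms}, their Theorem~2, gives a positive answer. Suppose that the excess risk at distance $\delta$ from the minimizer is at least of order $\delta^\alpha$, and that the empirical process fluctuates by at most order $\delta^\beta$ within that distance, where $\alpha \geq 2\beta$. Then, for a suitable prior, the Gibbs posterior concentrates at rate $n^{-1/(2\alpha-2\beta)}$. The proof has two probabilistic parts. One cuts the parameter space into shells and sums their contributions to the numerator. The other bounds the normalizing constant using the variance of the loss, in the manner of \citet{shen}.

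The point of this paper is that one estimate does both jobs. The largest fluctuation of the empirical risk over a ball increases with the radius, so a weighted integral over radii bounds it at every radius at once. The mean of that integral can be read off from the hypothesis. When the integral is small, the empirical risk is both large far from the minimizer and small near it, and the rest of the proof is deterministic.

One caveat concerns the statement. Read literally, the printed theorem is false. Its proof uses the conditions on the loss at large as well as small radii, and it uses two bounds on the prior that differ from the printed one. We prove the theorem in full under the hypotheses that this proof uses, and we also prove what remains true under the printed ones.

Section~\ref{S:gibbs} fixes notation and Section~\ref{S:theory} states the results. Section~\ref{S:examples} gives the counterexamples, Section~\ref{S:more} compares the argument with earlier ones, and Section~\ref{S:discuss} concludes. The proofs are in Appendix~\ref{S:proofs}; the whole proof of the rate theorem is Appendix~\ref{proof:rate}.

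\section{Gibbs posterior distributions}
\label{S:gibbs}

\subsection{Problem setup}

Let $T_1,\ldots,T_n$ be iid with distribution $P$, and write $P^n$ for probability and expectation under their joint law. Let $\ell_\theta(t)$ be a jointly measurable loss, integrable for each $\theta \in \Theta$. The risk $R(\theta) = P\ell_\theta$ is minimized at $\theta^\star$, and the empirical risk is $R_n(\theta) = n^{-1}\sum_{i=1}^n \ell_\theta(T_i)$. Set
\[ m(\theta) = R(\theta) - R(\theta^\star), \qquad m_n(\theta) = R_n(\theta) - R_n(\theta^\star). \]
In empirical process notation, $\GG_n(\ell_\theta - \ell_{\theta^\star}) = n^{1/2}\{m_n(\theta) - m(\theta)\}$. Distance from $\theta^\star$ is given by a measurable divergence $d(\theta) = d(\theta,\theta^\star) \in [0,\infty)$, with $d(\theta^\star)=0$. We abbreviate sets such as $\{\theta: d(\theta) > r\}$ to $\{d > r\}$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants.

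\subsection{Definition}

For a fixed prior distribution $\Pi$ and learning rate $\eta > 0$, the Gibbs posterior is
\begin{equation}
\label{eq:gibbs}
\post(A) = \frac{\int_A e^{-\eta n m_n} \, d\Pi}{\int_\Theta e^{-\eta n m_n} \, d\Pi}.
\end{equation}
As usual, the denominator is assumed finite, which is automatic for a loss bounded below.

\section{Asymptotic theory}
\label{S:theory}

\subsection{Objectives and general strategy}

We want to show that a set $A$ far from $\theta^\star$ has small posterior probability, and we do so by comparing it with a set $B$ of small excess risk. If $\Pi(B) > 0$ and $m_n \leq b$ on $B$, then the denominator in \eqref{eq:gibbs} is at least $e^{-\eta n b}\Pi(B)$. Hence
\begin{equation}
\label{eq:compare}
\post(A) \leq \frac{1}{\Pi(B)} \int_A e^{-\eta n (m_n - b)} \, d\Pi.
\end{equation}
A two-sided bound on $m_n - m$ supplies both the number $b$ and a lower bound for $m_n$ on $A$. For consistency, a bound that is constant in $\theta$ is enough. For rates, the bound has to shrink near $\theta^\star$.

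\subsection{Consistency}

Consistency is what turns a local rate statement into a global one, so we treat it first.

\begin{defn}
The Gibbs posterior is {\em consistent} if $\post(d > \delta) \to 0$ in probability for every $\delta > 0$.
\end{defn}

The following is Theorem~1 of \citet{ms}.

\begin{thm}
\label{thm:cons}
Suppose that $\sup_\Theta |R_n - R| \to 0$ in probability, and that $\inf_{d > \delta} m > 0$ and $\Pi(m < \delta) > 0$ for every $\delta > 0$. Then the Gibbs posterior is consistent.
\end{thm}

\begin{proof}
Given in Appendix~\ref{proof:cons}.
\end{proof}

\subsection{Concentration rates}

\begin{defn}
The Gibbs posterior has {\em concentration rate} $\eps_n$ if, for every $M_n \to \infty$,
\begin{equation}
\label{eq:rate}
\post(d > M_n \eps_n) \to 0 \quad \text{in probability}.
\end{equation}
\end{defn}

This is the sense in which \citet{ms} prove their theorem. Their definition also offers a large constant $M_n$ as an alternative, but that version already fails for a normal posterior with variance of order $1/n$ and $\eps_n = n^{-1/2}$.

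The conditions on the loss are those of M-estimation \citep[Sec.~5.8]{vdv}. There are constants $C, c > 0$, $\alpha > \beta > 0$, and $\delta_0 \in (0,\infty]$ such that, for all $n$ and all finite $\delta \in (0,\delta_0]$,
\begin{subequations}
\label{eq:loss}
\begin{align}
P^n \sup_{d(\theta) < \delta} |\GG_n(\ell_\theta - \ell_{\theta^\star})| & \leq C \delta^\beta, \label{eq:fluct} \\
\inf_{d(\theta) > \delta} m(\theta) & \geq c \delta^\alpha. \label{eq:growth}
\end{align}
\end{subequations}
The expectation may be an outer expectation. The target rate is
\[ \eps_n = n^{-1/(2\alpha - 2\beta)}. \]
Martin and Syring state \eqref{eq:loss} for small $\delta$. Their Lemma~4 applies it to shells of every radius, which is the case $\delta_0 = \infty$. We allow both readings.

For the prior, let $v(\theta)$ be the variance of $\ell_\theta - \ell_{\theta^\star}$ under $P$, and let $\Theta(r) = \{m \vee v \leq r\}$. The printed condition, for $\Theta \subseteq \RR^q$, is
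\begin{equation}
\label{eq:printed}
\Pi\{\Theta(\eps_n)\} \gtrsim \eps_n^q.
\end{equation}
The original proof uses instead, for some constant $L > 0$,
\begin{subequations}
\label{eq:used}
\begin{align}
\Pi(m \leq L\eps_n^\alpha) & \gtrsim \eps_n^q, \label{eq:lower} \\
\Pi(d \leq r) & \lesssim r^q, \quad r > 0. \label{eq:upper}
\end{align}
\end{subequations}
The upper bound enters in their Lemma~4. The lower bound enters when their Lemma~3 is applied, in the stronger form $\Pi\{\Theta(L\eps_n^\alpha)\} \gtrsim \eps_n^q$.

\begin{thm}
\label{thm:rate}
Suppose that \eqref{eq:loss} holds with $\alpha \geq 2\beta$. Let $q > 0$ and $M_n \to \infty$, and assume one of the following:
\begin{enumerate}
\item[{\rm (i)}] the prior satisfies \eqref{eq:used};
\item[{\rm (ii)}] the prior satisfies \eqref{eq:printed}, and $\alpha > 2\beta$;
\item[{\rm (iii)}] the prior satisfies \eqref{eq:printed}, $\alpha = 2\beta$, and $M_n^\alpha \geq K \log n$ for a large enough constant $K$.
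\end{enumerate}
Then, for every fixed $\eta > 0$ (on which $K$ may depend),
\begin{equation}
\label{eq:local}
\post(M_n \eps_n < d < \delta_0) \to 0 \quad \text{in probability}.
\end{equation}
If $\delta_0 = \infty$, or if the Gibbs posterior is consistent, then \eqref{eq:rate} holds. In cases {\rm (i)} and {\rm (ii)} the concentration rate is then $\eps_n$.
\end{thm}

\begin{proof}
Given in Appendix~\ref{proof:rate}.
\end{proof}

Case (i) with $\delta_0 = \infty$ is Martin and Syring's theorem under the hypotheses of their proof, except that no variance condition is needed. It includes the root-$n$ rate for $(\alpha,\beta) = (2,1)$. For example, \eqref{eq:used} holds when $d$ is Euclidean distance, $m \lesssim d^\alpha$ near $\theta^\star$, and the prior has a bounded density that is bounded away from zero on a ball around $\theta^\star$.

Cases (ii) and (iii) obtain \eqref{eq:local} from the printed hypotheses alone. Consistency is necessary for any vanishing rate, so it is the weakest possible addition when $\delta_0 < \infty$. Theorem~\ref{thm:cons} supplies it whenever the uniform law of large numbers holds.

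\section{Examples}
\label{S:examples}

The two examples below explain the qualifications in Theorem~\ref{thm:rate} and play no part in its proof. In both, $q = 1$, $\eta = 1$, $\theta^\star = 0$, and $d(\theta) = |\theta|$.

\subsection{Local conditions do not give consistency}

We adapt a construction of \citet{bsw}. Let $P$ be uniform on $[0,1)$ and let $\Theta = [0,1] \cup \{2,3,\ldots\}$. On $[0,1]$, take $\ell_\theta \equiv 3 + \theta^2$ and prior density $1/2$. Use the integers $2,3,\ldots$ to label the pairs $(j,E)$, where $j \geq 1$ and $E$ is a union of $j$ cells in the partition of $[0,1)$ into $2j$ equal intervals. Give the label of $(j,E)$ the loss $8 \cdot 1(t \notin E)$ and the prior mass
\[ 2^{-j-1} \binom{2j}{j}^{-1} \geq \tfrac12 \, 8^{-j}. \]
Every label has risk $4$, so \eqref{eq:loss} holds with $\delta_0 = 1$, $\alpha = 2$, and any $\beta \in (0,1]$. The prior satisfies both \eqref{eq:printed} and \eqref{eq:used}. However, every sample of size $n$ lies in some $E$ with $j = n$, and the corresponding label has empirical risk zero. Therefore
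\[ \post([0,1]) \leq (8/e^3)^n \to 0. \]

\subsection{Both prior bounds matter when $\alpha = 2\beta$}

Let $P$ be standard normal, $\Theta = [0,1]$, and $\ell_\theta(t) = (t-\theta)^2$. Then $m = \theta^2$, $v = 4\theta^2$, and $m_n = \theta^2 - 2\theta\bar T_n$, where $\bar T_n$ is the sample mean. So \eqref{eq:loss} holds with $(\alpha,\beta) = (2,1)$ and $\delta_0 = \infty$.

For $k \geq 1$, put $r_k = 2^{-2^k}$, so that $r_{k+1} = r_k^2$. Fix $s \in \{\frac12, 1\}$, and let the prior spread mass proportional to $r_k^s$ uniformly over $[r_k, 2r_k]$. If $2r_{k+1} \leq r < 2r_k$, then
\[ \Pi([0,r]) \gtrsim r_{k+1}^s \geq (r/2)^{2s}. \]
Thus \eqref{eq:printed} holds for both values of $s$. For $s = \frac12$, \eqref{eq:lower} holds as well. For $s = 1$, the density is bounded, so \eqref{eq:upper} holds.

Take $n = n_k = \lfloor s \log(1/r_k)/(8r_k^2) \rfloor$. The event $0 \leq n^{1/2}\bar T_n \leq 1$ has probability greater than $1/3$, and on it $-n\theta^2 \leq -nm_n(\theta) \leq 1$ for all $\theta \in \Theta$. On this event,
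\[ \post([0,r_k]) \leq \frac{e\,\Pi([0,r_k])}{e^{-4nr_k^2}\,\Pi([r_k,2r_k])} \lesssim \frac{r_k^{2s}}{r_k^{s/2} \, r_k^s} = r_k^{s/2} \to 0. \]
Since $r_k^2 \sim s (\log n_k)/(16 n_k)$, \eqref{eq:rate} fails for $M_n = \frac16 (\log n)^{1/2}$. So neither half of \eqref{eq:used} can be dropped from case (i), even in the presence of \eqref{eq:printed}, and the logarithm in case (iii) has the right order.

\section{Further details}
\label{S:more}

\subsection{Where the ideas come from}

Combining \eqref{eq:compare} with a uniform deviation bound is a familiar way to study Gibbs measures; see \citet{jiang} and the elementary inequality of \citet{ramsay} for arguments of this kind. We claim no novelty for the proof of Theorem~\ref{thm:cons}.

The idea of dominating the fluctuations by a small multiple of the risk's growth comes from M-estimation. Lemma~4.1 of \citet{kim} and the peeling lemma of \citet{massart} give bounds of that type by summing over shells. The integral \eqref{eq:Z} below is a continuous form of such sums. What we add is the observation that this one integral controls the numerator and the denominator together, accurately enough to give the exact rate even when $n\eps_n^\alpha$ stays bounded.

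\subsection{Comparison with other proofs}

Relative to \citet{ms}, the denominator lemma disappears entirely, along with its standardized loss, its cross-sections of a product set, and its Chebyshev--Fubini--Markov argument. The shells and the series in the numerator lemma disappear too, as do the two auxiliary sequences that had to be tuned against $M_n$. Their Markov bound is stated for one shell at a time and needs a further union bound to hold on all shells together. Here there is only one event.

The other short arguments we know address different statements. An unweighted uniform deviation bound is typically of order $n^{-1/2}$, which locates $\theta^\star$ only to within $n^{-1/(2\alpha)}$, or $n^{-1/4}$ in regular problems. The arguments of \citet{sm} and \citet{wang} rest on exponential moments of the excess loss, and the general theory of \citet{mildner} also has a standing exponential moment assumption. Condition \eqref{eq:loss} provides no such moments: it holds, for instance, for squared-error estimation of the mean of a Student's $t$ distribution with three degrees of freedom.

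\section{Conclusion}
\label{S:discuss}

The maximal inequality \eqref{eq:fluct} is two-sided, and using both sides removes the need for a separate analysis of the normalizing constant. The resulting proof uses independence only through \eqref{eq:fluct}, and the dimension only through the prior bounds. It therefore applies without change to other random criteria and parameter spaces that satisfy the same conditions. We have not considered the Bernstein--von Mises theorem in \citet{ms}, which takes a concentration rate as one of its hypotheses.

\appendix

\section{Proofs}
\label{S:proofs}

\subsection{Proof of Theorem~\ref{thm:cons}}
\label{proof:cons}

Choose $\xi > 0$ such that $m \geq \xi$ on $A = \{d > \delta\}$, and let $B = \{m \leq \xi/4\}$. With probability tending to one, $\sup |m_n - m| \leq 2\sup|R_n - R| \leq \xi/4$. Then $m_n \geq 3\xi/4$ on $A$ and $m_n \leq \xi/2$ on $B$, so \eqref{eq:compare} gives $\post(A) \leq e^{-\eta n \xi/4}/\Pi(B) \to 0$. \qed

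\subsection{Proof of Theorem~\ref{thm:rate}}
\label{proof:rate}

Suppressing the dependence on $n$, write
\[ \rho = M_n\eps_n, \qquad \lambda = \tfrac14 \eta c n, \qquad A = \{\rho < d < \delta_0\}, \qquad B = \{m \leq \tfrac14 c\rho^\alpha\}. \]
We may assume $\rho < \delta_0$, since otherwise $A$ is empty. The following lemma is the only probabilistic step.

\begin{lem}
\label{lem:main}
If \eqref{eq:loss} holds and $\Pi(B) > 0$, then, with probability at least $1 - \frac{4\alpha C}{c(\alpha-\beta)} M_n^{\beta-\alpha}$,
\begin{equation}
\label{eq:main}
\post(A) \leq \frac{1}{\Pi(B)} \int_A e^{-\lambda d^\alpha} \, d\Pi.
\end{equation}
\end{lem}

\begin{proof}
Let $S(u)$ be the supremum of $|m_n - m|$ over $\{d < u \wedge \delta_0\}$, and define\footnote{If \eqref{eq:fluct} is an outer expectation, choose for each rational $w > 0$ a measurable $U_w \geq S(w)$ with $P^n U_w \leq C n^{-1/2} w^\beta$, and replace $S(u)$ by $\inf_{w > u} U_w$. This is jointly measurable in $u$ and the data, dominates $S(u)$, and has mean at most $C n^{-1/2} u^\beta$. The proof uses nothing else.}
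\begin{equation}
\label{eq:Z}
Z = \alpha \int_\rho^\infty \frac{S(u)}{u^{\alpha+1}} \, du.
\end{equation}
By \eqref{eq:fluct}, $P^n S(u) \leq C n^{-1/2} u^\beta$. Since $\eps_n^{\beta-\alpha} = n^{1/2}$, Tonelli's theorem gives
\[ P^n Z \leq \frac{\alpha C}{\alpha-\beta} \, n^{-1/2} \rho^{\beta-\alpha} = \frac{\alpha C}{\alpha-\beta} \, M_n^{\beta-\alpha}. \]
By Markov's inequality, the event $Z \leq c/4$ has at least the stated probability. We work on this event.

If $d(\theta) < \delta_0$, then $S(u) \geq |m_n(\theta) - m(\theta)|$ for every $u > d(\theta)$. Keeping only the range $u > d(\theta) \vee \rho$ in \eqref{eq:Z} therefore shows that
\begin{equation}
\label{eq:envelope}
|m_n - m| \leq Z \, (d \vee \rho)^\alpha \leq \tfrac14 c \, (d \vee \rho)^\alpha \quad \text{on } \{d < \delta_0\}.
\end{equation}
On $A$ we have $m \geq c d^\alpha$, by letting $\delta \uparrow d(\theta)$ in \eqref{eq:growth}. On $B$ we have $d \leq \rho$, by \eqref{eq:growth} with $\delta = \rho$. So \eqref{eq:envelope} gives
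\[ m_n \geq \tfrac34 c d^\alpha \ \text{ on } A, \qquad m_n \leq \tfrac12 c\rho^\alpha \ \text{ on } B. \]
With $b = \frac12 c\rho^\alpha$, it follows that $m_n - b \geq \frac14 c d^\alpha$ on $A$, and \eqref{eq:compare} yields \eqref{eq:main}.
\end{proof}

The probability in Lemma~\ref{lem:main} tends to one, so it remains to show that the nonrandom right-hand side of \eqref{eq:main} vanishes. Note that
\[ n\eps_n^\alpha = n^{(\alpha-2\beta)/(2\alpha-2\beta)} \geq 1, \qquad \lambda\rho^\alpha = \tfrac14 \eta c \, M_n^\alpha \, n\eps_n^\alpha \to \infty. \]

{\em Case (i).} For large $n$, $B$ contains $\{m \leq L\eps_n^\alpha\}$, so $\Pi(B) \gtrsim \eps_n^q \geq n^{-q/\alpha}$. Write $e^{-x} = \int_x^\infty e^{-s}\,ds$ and use Tonelli's theorem and \eqref{eq:upper} to get
\[ \int_A e^{-\lambda d^\alpha} \, d\Pi \leq \int_{\lambda\rho^\alpha}^\infty \Pi(\lambda d^\alpha \leq s) \, e^{-s} \, ds \lesssim n^{-q/\alpha} \int_{\lambda\rho^\alpha}^\infty s^{q/\alpha} e^{-s} \, ds = o(n^{-q/\alpha}). \]
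Hence the right-hand side of \eqref{eq:main} vanishes.

{\em Cases (ii) and (iii).} Let $k = \lceil \alpha \rceil$, so that $\eps_{n^k} = \eps_n^k \leq \eps_n^\alpha$. For large $n$, $B$ contains $\Theta(\eps_{n^k})$, and \eqref{eq:printed} at index $n^k$ gives $\Pi(B) \gtrsim \eps_n^{kq}$. The right-hand side of \eqref{eq:main} is then at most a constant times $\eps_n^{-kq} e^{-\lambda\rho^\alpha}$. In case (ii) this vanishes because $\lambda\rho^\alpha$ grows at least like a positive power of $n$. In case (iii) it is at most $n^{kq/\alpha - \eta c K/4}$, which vanishes for $K > 4kq/(\alpha\eta c)$.

This proves \eqref{eq:local}. The remaining set $\{d \geq \delta_0\}$ is empty if $\delta_0 = \infty$, and its posterior probability vanishes under consistency. In either case \eqref{eq:rate} follows. \qed

\end{document}
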